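# Learning a GMM with a Uniform Background on an Unknown Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian mixture model with uniform background of Liu and Barbu, a few Gaussian clusters are hidden in a much larger amount of clutter. Existing efficient guarantees need a round background and round clusters that are narrower than it. We show that in high dimension none of this is necessary. Let the background carry at least two thirds of the mass and be uniform on an unknown convex body $K\subset\mathbb R^d$. Let the clusters be any number of Gaussians with arbitrary means and covariances, each of weight at least $\delta$ and with at least $1/d$ of its mass in $K$. For every fixed $\eta>0$, and for $\log(1/\delta)$ up to a small power of $d$, we give a $\mathrm{poly}(d,1/\delta)$-time algorithm that discards all but a $\delta$ fraction of the background. It loses at most a fraction $\delta+d^{-1/4+\eta}\gamma(K^c)$ of each cluster $\gamma$. No separation is assumed, and the exponent $1/4$ is optimal even with $e^{\sqrt d}$ labeled observations. When $K$ contains the data, the model reduces in polynomial time to a Gaussian mixture without background. The main tool is a new thin-shell inequality for convex bodies.

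## 1 Introduction

In object detection, most image patches show nothing of interest. Liu and Barbu [1] modeled this by a Gaussian mixture with uniform background (GMMUB). The objects, or *positives*, form Gaussian clusters. The far more numerous *negatives* are uniform on a large domain. Their algorithm recovers all labels when the domain is a ball and the clusters are spherical, much narrower than the ball, and $\Omega(\sqrt d)$ standard deviations apart. They left more general cases as future work.

Their conditions make the positives closer to each other than the negatives are. We ask whether the uniformity of the background is enough by itself to expose the clusters.

There are three reasons for doubt. A cluster can have exactly the same mean and covariance as the background. A convex domain cannot be learned from polynomially many points [13], and neither can its volume [14], so even the height of the background density is unavailable. Finally, if the background is treated as arbitrary contamination, the best algorithm for finding a general Gaussian of weight $\delta$ takes time $d^{\mathrm{poly}(1/\delta)}$ and returns only a list of rough candidates [10].

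The answer is nevertheless yes, because of a dichotomy. If the first two moments of a cluster differ from those of the background by a small power of $d$, a semidefinite program removes it. Otherwise the domain can contain a noticeable part of the cluster only if its volume is close to the largest possible for its covariance. We prove that such a domain has almost all its mass in an ellipsoidal shell far too thin to hold a Gaussian.

This paper makes the following contributions.

- We separate positives from negatives in polynomial time, for an unknown convex domain and arbitrary, possibly singular, Gaussian clusters (Theorem 1). The exponent of the running time depends neither on the number of clusters nor on their weights.
- When the domain contains the data, we reduce the GMMUB to the ordinary Gaussian mixture model (GMM) (Corollary 1). A single cluster can be estimated accurately even if most of it lies outside the domain (Corollary 2).
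- We prove that $\operatorname{Var}|X|^2\le C(1+H)\log d$ for $X$ uniform on an isotropic convex body, where $H$ is its relative entropy from the standard Gaussian (Theorem 2).
- We show that the error exponent $1/4$ is optimal, and that the clusters must be assumed to meet the domain (Theorem 3).

## 2 Related Work

A uniform noise component has been used in model-based clustering since Banfield and Raftery [3]. Coretto and Hennig [4] prove consistency and breakdown results for a related estimator. In high dimension, the algorithms CRLM [1] and SCRLM [2] have efficient guarantees for narrow spherical clusters.

Without background, a GMM with a fixed number $k$ of components is learnable in polynomial time [5], even with a small fraction of outliers [8]. Statistical query algorithms need complexity $d^{\Omega(k)}$ in general [7]. For identity covariances and comparable weights, separation $(\log k)^{1/2+c}$ suffices for polynomial time [6].

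Outliers that outnumber a cluster are the subject of list-decodable learning [9, 10, 11]. There the output is a list, and the error does not vanish as the sample grows. Boedihardjo and Xie [12] show that two log-concave components are separated by a quadric when their first two moments are far apart, and that they can be unidentifiable when these moments are close. Our results cover both regimes for a Gaussian against a uniform background. Table 1 summarizes the comparison.

| Method | Background | Clusters | Relation assumed | Time | Output |
|---|---|---|---|---|---|
| CRLM [1] | uniform on a ball | spherical | narrow, far apart | polynomial | labels |
| SCRLM [2] | $\mathcal N(0,I)$ | spherical | narrow, random centers | polynomial | labels |
| Dmitriev et al. [9] | arbitrary | covariance $I$ | separated means | quasi-polynomial | list, error $O(\sqrt{\log(1/\delta)})$ |
| Ivkov–Kothari [10] | arbitrary | any Gaussians | none | $d^{\mathrm{poly}(1/\delta)}$ | list, error $\mathrm{poly}(1/\delta)$ |
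| This paper | uniform on any convex body | any Gaussians | clusters meet the body | polynomial | positive/negative labels |

*Table 1: Guarantees for clusters of weight $\delta$ in a dominant background.*

The thin-shell theorem $\operatorname{Var}|X|^2\le Cd$ is due to Klartag and Lehec [15]; see [16] for the sharp constant. It does not suffice here, since a Gaussian already has $\operatorname{Var}|X|^2=2d$. Theorem 2 improves on it when $H\ll d/\log d$.

Several of our tools come from earlier work.

- The proof of Theorem 2 uses the $H^{-1}$ inequality of Barthe and Klartag [17] and a contraction property of Gaussian conditioning from [18]. Following $H^{-1}$ norms along the heat flow is an idea of [19].
- Alternating whitening and filtering is standard in robust estimation [20, 11]. Centering a ball at an observation follows [1].
- Lemma 1 adapts to quadratic functions the derivation of sum-of-squares certificates from a Poincaré inequality [21].
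- The lower bound uses a random polytope as in Nazarov [22], and Eldan's idea [14] that deleting random caps imitates a radial density.

## 3 Formulation and Algorithm

We observe independent samples $x_1,\dots,x_n\in\mathbb R^d$ from
$$P=\pi_0Q+\sum_{j=1}^k\pi_j\gamma_j,\qquad \gamma_j=\mathcal N(\mu_j,\Sigma_j),\quad \Sigma_j\succeq0 .$$
The background $Q$ is a probability measure with $Q\le\beta U_K$. Here $U_K$ is the uniform distribution on a convex body $K$, and $\beta\ge1$ is a constant. The case $\beta=1$ is the uniform background. Larger $\beta$ allows uneven densities and nonconvex supports. The algorithm is not given $K$, $\beta$, $k$ or any mixture parameter.

The goal is a set $\hat A$ that contains almost all negatives and few positives. The inputs $\eta\in(0,1/4]$ and $\delta\in(0,1/2]$ determine
$$B=d^{\eta/50},\qquad \Delta=B^{10},\qquad \varepsilon=(\delta/d)^2 .$$
Let $\ell$ be the least power of two with $B^\ell\ge1/\varepsilon$.

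### 3.1 Polynomial Distances

Let $\psi(x)=(x,xx^T)$. For $\theta=(b,M)$ with $M$ symmetric, write $\langle\theta,\psi(x)\rangle=b^Tx+x^TMx$ and $|\theta|^2=|b|^2+\|M\|_F^2$.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on forms of degree $2\ell$ in $\theta$ that is nonnegative on squares and satisfies $\tilde{\mathbb E}|\theta|^{2\ell}=1$. It defines
$$N(z)=\big(\tilde{\mathbb E}\langle\theta,z\rangle^{2\ell}\big)^{1/(2\ell)},\qquad \rho(x,y)=N(\psi(x)-\psi(y)).$$
The second derivative of $N^{2\ell}$ in any direction is $\tilde{\mathbb E}$ of a square. Thus $N^{2\ell}$ is convex, even and homogeneous, and $N$ is a seminorm. Also $N(z)\le|z|$, because $|z|^{2\ell}|\theta|^{2\ell}-\langle\theta,z\rangle^{2\ell}$ is a sum of squares.

We also use the radial distance $\rho_0(x,y)=\big||x|^2-|y|^2\big|$. Both distances are pseudometrics whose $2\ell$-th powers are polynomials of degree at most $4\ell$.

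### 3.2 One Trimming Step

**Algorithm 1: TRIM($\rho$)**

1. Among the balls $\{x:\rho(x,x_i)\le r\}$ that are centered at an observation and contain at least half of all $n$ observations, choose one with the smallest $r$.
2. Return $\{x:\rho(x,x_i)\le B^4r\}$.

### 3.3 Finding the Background

We trim with the distance in which the remaining data are most spread out, until no such distance is left. One radial trim then cuts out a thin shell.

**Algorithm 2: Background Removal by Trimming (BRT)**

1. Set $A=\mathbb R^d$.
2. Change coordinates affinely so that the observations in $A$ have mean $0$ and covariance $I$.
3. Let $v$ be the average of $\rho(x,y)^{2\ell}$ over all ordered pairs of observations in $A$. Find a pseudo-expectation for which $v$ is at least half of its maximum.
4. If $v>B^{16\ell}$, replace $A$ by $A\cap\mathrm{TRIM}(\rho)$ and go to step 2.
5. Set $\Omega=\mathrm{TRIM}(\rho_0)$ and return $\hat A=A\cap\Omega$.

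Points in $\hat A$ are labeled negative and all others positive. The algorithm aborts if step 2 is impossible or after $d^{14\ell}$ trims.

## 4 Main Results

### 4.1 Notations

- $C,c$ are positive constants that depend at most on $\beta$ and may change from line to line.
- $m$ and $S$ are the mean and covariance of $U_K$ in the current coordinates.
- $a=\operatorname{tr}S+|m|^2$ is the mean of $|x|^2$ under $U_K$.
- A distribution is *isotropic* if it has mean $0$ and covariance $I$.
- $H=\frac d2\log(2\pi e)+\frac12\log\det S-\log\operatorname{vol}K\ge0$ is the relative entropy of $U_K$ from $\mathcal N(m,S)$. It is affinely invariant.
- $q_\theta(x)=b^Tx+x^TMx-\operatorname{tr}M$ for $\theta=(b,M)$.
- $P_n$ is the empirical measure, and $\operatorname{sd}$ denotes standard deviation.

### 4.2 Assumptions

The analysis rests on three conditions, stated in the final coordinates of BRT.

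**C1: Frame Condition.** $|m|\le C$, $\;d^{-6}I\preceq S\preceq CI$, and $\|S-I\|_F\le\Delta$.

**C2: Concentration Condition.** $\gamma_j(A\cap\{|q_\theta|>\Delta\})\le\varepsilon$ for every $j$ and every unit $\theta$.

**C3: Shell Condition.** $\Omega\subset\{x:\big||x|^2-a\big|\le w\}$, where $w=B^5(\sqrt H+\Delta)$.

They follow from three assumptions on the model.

**A1: Weight Assumption.** $\pi_0\ge2/3$, and $\pi_j\ge\delta$ for $j=1,\dots,k$.

**A2: Overlap Assumption.** $\gamma_j(K)\ge1/d$ for $j=1,\dots,k$.

**A3: High Dimension Assumption.** $d\ge d_0(\eta,\beta)$ and $\log(d/\delta)\le d^{\eta/50}$.

The threshold $d_0$ is taken so large that $B/\log d$ exceeds any constant needed below. Under A3,
$$\varepsilon\ge e^{-2B},\qquad 2\le\ell\le B,\qquad d^{\ell}\le(d/\delta)^{200/\eta},\qquad \Delta^5=d^\eta\le d^{1/4}.\tag{1}$$

**Proposition 1.** *Assume A1–A3, and let $n=\lceil(d/\delta)^{C_0/\eta}\rceil$ for a large absolute constant $C_0$. With probability at least $1-\delta$, BRT does not abort, $Q(\hat A)\ge1-\varepsilon$, and C1–C3 hold.*

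The proof is in the Appendix.

### 4.3 Theoretical Guarantees

The three conditions force almost all of each cluster out of $\hat A$.

**Proposition 2.** *If A2, A3 and C1–C3 hold, then $\gamma_j(A\cap\Omega)\le\delta+d^{-1/4+\eta}\gamma_j(K^c)$ for every $j$.*

This is also proved in the Appendix. Together, the two propositions give the main theorem.

**Theorem 1.** *Under A1–A3, BRT uses $(d/\delta)^{O(1/\eta)}$ observations and time. With probability at least $1-\delta$, its output satisfies*
$$Q(\hat A^c)\le\delta\qquad\text{and}\qquad\gamma_j(\hat A)\le\delta+d^{-1/4+\eta}\,\gamma_j(K^c)\quad\text{for all }j .$$

*Proof.* Proposition 1 gives the first bound and C1–C3. Proposition 2 then gives the second bound. The running time is treated in Section 4.4. ∎

If the domain essentially contains the clusters, labeling becomes exact. This is the case in [1], whose assumptions give $\gamma_j(K^c)\le e^{-d}$.

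**Corollary 1.** *Assume A1, A3 and $\gamma_j(K^c)\le\delta$ for all $j$. With probability at least $1-(2n'+1)\delta$, BRT labels all of $n'$ further observations correctly as positive or negative.*

*Proof.* A2 holds because $\delta\le1/2$. On the event of Theorem 1, each new observation is mislabeled with probability at most $2\delta$. Take a union bound. ∎

The true positives among the new observations are an independent sample from the GMM alone. By taking $\delta$ polynomially small, any polynomial-time GMM algorithm, such as [5] or [6], can therefore be run on the GMMUB.

For one cluster, the overlap assumption is already enough to learn the parameters.

**Corollary 2.** *Let $k=1$, $\Sigma_1\succ0$ and $\alpha\le\pi_1\le1/3$, and let $\zeta\in(0,1)$. Assume A2, and assume A3 for $\eta=1/8$ and $\delta=\alpha(\zeta/d)^4$. In time $\mathrm{poly}(d,1/\alpha,1/\zeta)$ one can find $\hat\mu,\hat\Sigma$ such that, with probability at least $0.9$,*
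$$|\Sigma_1^{-1/2}(\hat\mu-\mu_1)|\le\zeta,\qquad\|\Sigma_1^{-1/2}\hat\Sigma\,\Sigma_1^{-1/2}-I\|_F\le\zeta .$$

*Proof.* Daskalakis, Gouleakis, Tzamos and Zampetakis [23, Theorem 1] achieve these bounds with probability $0.99$ in polynomial time. They need $\tilde O(d^2/\zeta^2)$ samples of the Gaussian conditioned on a set of at least constant mass, and a membership oracle for that set.

Use the set $\hat A^c$, which has $\gamma_1$-mass at least $1/2$ by Theorem 1. The law of a new observation conditioned on $\hat A^c$ is within total variation $2\delta/\alpha=2(\zeta/d)^4$ of $\gamma_1(\cdot\mid\hat A^c)$. Each such observation costs at most $2/\alpha$ draws on average. A coupling and a union bound finish the proof. ∎

The shell condition C3 comes from the following inequality.

**Theorem 2.** *If $X$ is uniform on a convex body in $\mathbb R^d$, $d\ge2$, and is isotropic, then*
$$\operatorname{Var}|X|^2\le C\,(1+H)\log d,$$
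*where $C$ is an absolute constant.*

In the critical case of Proposition 2, $H$ is at most about $\sqrt d$. Then $|x|^2$ fluctuates by about $d^{1/4}$ on the background and by $\sqrt d$ on the cluster, which gives the rate $d^{-1/4}$. The next theorem shows that no method does better.

**Theorem 3.** *Let $d$ be large, $n\le e^{\sqrt d}$ and $\gamma=\mathcal N(0,I)$. Consider any procedure that outputs a set $\hat A$ from $n$ observations of $\pi_0U_K+\pi_1\gamma$. It may know $\gamma$, the weights and the labels. Define its risk as $\mathcal R(K)=\mathbb E[U_K(\hat A^c)+\gamma(\hat A)]$.*

*(a) There is a convex body $K$ with $\gamma(K)\ge1/2$ and $\mathcal R(K)\ge c\,d^{-1/4}(\log d)^{-1/2}$.*

*(b) If A2 is not required, there is a convex body $K$ with $\mathcal R(K)\ge c\,(\log(nd))^{-1/2}$.*

Theorems 2 and 3 are proved in the Appendix. For fixed weights with $\pi_0\ge2/3$, apply Theorem 1 with $\delta=d^{-1/4}$. It follows that for $d^{C/\eta}\le n\le e^{\sqrt d}$, the minimax risk under A2 lies between $c\,d^{-1/4}(\log d)^{-1/2}$ and $5d^{-1/4+\eta}$. Without A2, part (b) rules out any polynomially small risk from polynomially many observations.

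### 4.4 Computational Complexity

We count operations on real numbers. Step 3 of BRT is a semidefinite program of size $d^{O(\ell)}$, solved only to within a factor of two. TRIM evaluates $n^2$ distances, and there are at most $d^{14\ell}$ rounds. By (1), the total cost is $(d/\delta)^{O(1/\eta)}$, as is the cost of testing membership in $\hat A$.

The number of clusters enters only through $k\le1/\delta$. Removing the background is thus polynomial in $k$, although learning the remaining GMM needs $d^{\Omega(k)}$ statistical query complexity in general [7].

## 5 Conclusion and Future Work

In high dimension, a dominant uniform background on a convex domain can be removed efficiently, whatever the shapes of the domain and of the Gaussian clusters that meet it. The optimal error exponent is $1/4$, and labeling is exact when the domain contains the data.

The results are theoretical, and we report no experiments. The threshold $d_0$ and the degree of the polynomial are very large, so BRT is not a practical replacement for CRLM. It remains open to find a fast spectral version, to handle a background of weight below one half, and to remove the logarithm from Theorem 2.

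## Appendix A: Proofs

We use the following published facts.

**F1** (Carbery–Wright [24, Theorem 8]). If $X$ is log-concave and $p$ is a polynomial of degree at most $D$, then for $u\ge1$ and $r>0$,
$$\big(\mathbb E|p(X)|^{u/D}\big)^{1/u}\;\mathbb P(|p(X)|\le r)\le Cu\,r^{1/D}.$$
Suppose $\mathbb P(|p(X)|\le r)\ge\alpha$. Markov's inequality and the choice $u=2D$ give, respectively,
$$\mathbb P(|p(X)|>t^Dr)\le3e^{-c\alpha t},\qquad\big(\mathbb Ep(X)^2\big)^{1/2}\le(CD/\alpha)^Dr.\tag{2}$$
By Chebyshev's inequality and (1), every quadratic polynomial $q$ of a Gaussian vector therefore satisfies
$$\mathbb P\big(|q-\mathbb Eq|>B^3\operatorname{sd}(q)\big)\le\varepsilon.\tag{3}$$

**F2** (Poincaré inequalities). A log-concave $X$ in $\mathbb R^d$ satisfies $\operatorname{Var}f(X)\le\kappa\,\mathbb E|\nabla f(X)|^2$ with $\kappa=C\|\operatorname{Cov}X\|_{op}\log d$ [25]. The recent dimension-free bound [26] is not needed. If the density is a log-concave function times $e^{-|x|^2/2t}$, then $\kappa=t$ works, by the Brascamp–Lieb inequality [17, Corollary 8].

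**F3** (Barthe–Klartag [17, Proposition 10]). Let $Y$ be log-concave. Let $f$ be locally Lipschitz, with $f,\nabla f\in L^2$ and $\mathbb E\nabla f(Y)=0$. Then
$$\operatorname{sd}f(Y)\le\sup\big\{\mathbb E\langle\nabla f(Y),v(Y)\rangle:\ \mathbb E\|\nabla v(Y)\|_F^2\le1\big\},$$
where $v$ ranges over locally Lipschitz, square-integrable vector fields.

**F4.** If $U_K$ is isotropic, then $K$ contains the unit ball and lies in the ball of radius $d+1$, both centered at $0$ [27]. An isotropic log-concave density on $\mathbb R^s$ is at most $2^{8s}s^{s/2}$ [28].

### A.1 Proof of Theorem 2

Let $Y_t=X+W_t$, where $W$ is an independent Brownian motion. The density $e^{-V_t}$ of $Y_t$ is smooth and log-concave. Put
$$r_t(y)=y-(1+t)\nabla V_t(y),\qquad J(t)=\mathbb E|r_t(Y_t)|^2 .$$

*Step 1: $H$ controls $J$.* Integration by parts gives $J(t)=(1+t)^2\,\mathbb E|\nabla V_t|^2-(1+t)d$. Let $h$ denote differential entropy. By de Bruijn's identity, the nonnegative function
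$$\tfrac d2\log\big(2\pi e(1+t)\big)-h(Y_t)$$
has derivative $-J(t)/(2(1+t)^2)$. Its limit at $0$ is at most $H$, because $h(Y_t)\ge h(X)$. Hence $\int_0^1J\le8H$.

For $t<t'$, differentiating the convolution that defines $e^{-V_{t'}}$ gives
$$\mathbb E[\nabla V_t(Y_t)\mid Y_{t'}]=\nabla V_{t'}(Y_{t'}),\qquad\mathbb E[Y_t\mid Y_{t'}]=Y_{t'}-(t'-t)\nabla V_{t'}(Y_{t'}).$$
Therefore
$$\mathbb E[r_t(Y_t)\mid Y_{t'}]=r_{t'}(Y_{t'}).\tag{4}$$
In particular $J$ is nonincreasing. With $t_i=2^{-i}$, we obtain
$$\sum_{i\ge0}t_iJ(t_i)\le2\int_0^1J\le16H.\tag{5}$$

*Step 2: a recursion between scales.* Define
$$\mathcal S(t)=\sup\big\{\mathbb E\langle r_t(Y_t),v(Y_t)\rangle:\ \mathbb E\|\nabla v(Y_t)\|_F^2\le1\big\}.$$
Take an admissible $v$, and let $\bar v(y)=\mathbb E[v(Y_t)\mid Y_{2t}=y]$. Given $Y_{2t}=y$, the density of $Y_t$ is proportional to $e^{-V_t(x)-|x-y|^2/2t}$, so it has Poincaré constant at most $t$ by F2. This has two consequences.

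First, $\mathbb E|v(Y_t)-\bar v(Y_{2t})|^2\le t$. Second, $\nabla\bar v_i(y)=t^{-1}\operatorname{Cov}(v_i(Y_t),Y_t\mid y)$, so
$$|\nabla\bar v_i(y)|^2\le t^{-2}\operatorname{Var}(v_i\mid y)\,\|\operatorname{Cov}(Y_t\mid y)\|_{op}\le\mathbb E\big[|\nabla v_i|^2\mid y\big].$$
Thus $\bar v$ is admissible at time $2t$. Writing $v=\bar v+(v-\bar v)$ and using (4) yields
$$\mathcal S(t)\le\mathcal S(2t)+\sqrt{tJ(t)} .$$

Since $\mathbb Er_1(Y_1)=0$, F2 gives $\mathcal S(1)^2\le CJ(1)\log d$. Now fix $t=t_i$ with $i=\lceil2\log_2d\rceil$, so that $t\le d^{-2}$. Iterating the recursion and applying Cauchy–Schwarz and (5), we get $\mathcal S(t)^2\le CH\log d$. The field $r_t$ is a gradient with mean zero, so F3 gives
$$\operatorname{Var}\big(\tfrac12|Y_t|^2-(1+t)V_t(Y_t)\big)\le CH\log d.\tag{6}$$

*Step 3: $V_t$ is nearly constant.* This is the step that uses uniformity. We have $V_t=\log\operatorname{vol}K-\log u$, where $u(y)=\mathbb P(y+W_t\in K)$.

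By F4, a point $y$ on the boundary of $(1+s)K$ is at distance at least $s$ from $K$. A separating hyperplane then gives $u(y)\le e^{-s^2/2t}\le e^{-d^2s^2/2}$. Since $u\log^2u\le C\sqrt u$ on $[0,1]$,
$$\operatorname{Var}V_t(Y_t)\le\frac{\int u\log^2u}{\operatorname{vol}K}\le C\Big(1+\int_0^\infty d\,(1+s)^{d-1}e^{-d^2s^2/4}\,\mathrm ds\Big)\le C .$$
With (6), this gives $\operatorname{Var}|Y_t|^2\le C(1+H\log d)$. Finally, $\mathbb E[|Y_t|^2\mid X]=|X|^2+td$, so $\operatorname{Var}|X|^2\le\operatorname{Var}|Y_t|^2$. ∎

### A.2 Proof of Proposition 1

**Lemma 1.** *Let $X$ be bounded, with Poincaré constant at most $\kappa$ and $\mathbb EXX^T\preceq\kappa I$, where $\kappa\ge1$. For every pseudo-expectation,*
$$\mathbb E\,N\big(\psi(X)-\mathbb E\psi(X)\big)^{2\ell}\le(23\kappa\ell^2)^{2\ell}.$$

*Proof.* For forms in $\theta$, write $f\preceq g$ if $g-f$ is a sum of squares. Such relations can be averaged over $x$ and multiplied by sums of squares. Also, $0\preceq f\preceq g$ implies $f^2\preceq g^2$. We need two further rules.

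(i) If $p(\theta,x)$ is a polynomial that is homogeneous in $\theta$, then $\mathbb Ep^2\preceq(\mathbb Ep)^2+\kappa\,\mathbb E|\nabla_xp|^2$. Indeed, the Poincaré inequality makes the difference a positive semidefinite quadratic form in the monomials of $\theta$.

(ii) If $f,g\succeq0$, then $sf^{s-1}g\preceq(s-1)f^s+g^s$. Indeed, the difference equals $(f-g)^2\sum_{i=0}^{s-2}(i+1)f^ig^{s-2-i}$.

Let $g(\theta,x),h(\theta,x)\succeq0$ be quadratic in $\theta$, with $|\nabla_xg|^2\preceq4gh$. For a power of two $s\ge2$, rule (i) gives
$$\mathbb Eg^s\preceq(\mathbb Eg^{s/2})^2+\kappa s^2\,\mathbb E[g^{s-1}h].$$
Applying (ii) to $g$ and $\kappa s^2h$ and rearranging, we get
$$\mathbb Eg^s\preceq s\,(\mathbb Eg^{s/2})^2+(\kappa s^2)^s\,\mathbb Eh^s .$$
Suppose that $\mathbb Eg\preceq R|\theta|^2$, and that $(\kappa s^2)^s\mathbb Eh^s\preceq R^s|\theta|^{2s}$ for all powers of two $2\le s\le\ell$. Since $\frac{8^s}{16s}+1\le\frac{8^s}{8s}$ for $s\ge2$, induction over powers of two $s\le\ell$ gives
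$$\mathbb Eg^s\preceq\frac{8^s}{8s}R^s|\theta|^{2s}\preceq(8R)^s|\theta|^{2s}.\tag{7}$$

First take $g=|b+2Mx|^2$. By Lagrange's identity, $|\nabla_xg|^2=16|M(b+2Mx)|^2\preceq16|\theta|^2g$. Also $\mathbb Eg\preceq8\kappa|\theta|^2$. So (7) holds with $h=4|\theta|^2$ and $R=8\kappa\ell^2$.

Next take $g=\langle\theta,\psi(x)-\mathbb E\psi(X)\rangle^2$ and $h=|b+2Mx|^2$. Then $|\nabla_xg|^2=4gh$, and $\mathbb Eg\preceq8\kappa^2|\theta|^2$ by (i). By the first case, (7) holds with $R=64\kappa^2\ell^4$. Set $s=\ell$, apply $\tilde{\mathbb E}$, and note that $512<23^2$. ∎

We now define two events for the sample.

**E1.** $|P_n(G)-P(G)|\le\varepsilon^2$ whenever $G$ is an intersection of at most $d^{14\ell}+2$ sets of the form $\{p\le0\}$ or $\{p>0\}$, with $\deg p\le4\ell$.

**E2.** In coordinates where $U_K$ is isotropic, every observation has norm at most $d^3$.

The class in E1 is affinely invariant and has VC dimension $d^{O(\ell)}$. By (1) and the VC inequality, E1 has probability at least $1-\delta/2$.

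For E2, F4 shows that $K$ has width at most $2(d+1)$ in every direction. So A2 forces $\|\Sigma_j\|_{op}^{1/2}\le d^2$. A sample of $\gamma_j$ is then within $2d^{5/2}$ of $\mu_j$, except with probability $e^{-d/2}<1/d$. By A2 again, some point of $K$ is also this close to $\mu_j$. Hence E2 fails with probability at most $ne^{-d/2}\le\delta/2$.

Assume E1 and E2 from now on.

**Lemma 2.** *Let $T=\mathrm{TRIM}(\rho)$, where $\rho$ is either kind of distance from Section 3.1.*

*(a) $Q(T^c)\le Ce^{-cB^2}$.*

*(b) Suppose $G=\{p\le0\}$, with $\deg p\le4\ell$, has $Q(G)\ge9/10$ and $\rho$-diameter at most $s$. Then $T$ meets $G$ and has $\rho$-diameter at most $2B^4s$.*

*Proof.* The ball chosen by TRIM has $P$-mass at least $1/2-\varepsilon^2$. The clusters contribute at most $1/3$, so its $Q$-mass is at least $1/10$ and its $U_K$-mass is at least $1/(10\beta)$. Apply (2) to $\rho(\cdot,x_i)^{2\ell}$ with $D=4\ell$ and $t=B^2$, and use $Q\le\beta U_K$. This proves (a).

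For (b), we have $P_n(G)\ge0.6-\varepsilon^2>1/2$. So the chosen ball meets $G$. A ball of radius $s$ around any observation in $G$ is a candidate in TRIM, so $r\le s$. ∎

*The frame in each round.* Suppose at most $d^{14\ell}$ trims have been made. By (1), $(d^{14\ell}+1)Ce^{-cB^2}\le\varepsilon$. Lemma 2(a) therefore gives $Q(A)\ge1-\varepsilon$, and this remains true after one more trim. In particular, $A$ holds more than $n/2$ observations. A hyperplane has $P$-mass at most $1/3$, so by E1 it cannot contain all of them. Step 2 is thus possible.

After step 2, every unit vector $b$ satisfies $P_n(A\cap\{|b^Tx|>3\})\le1/9$. Hence
$$Q(|b^Tx|>3)\le\tfrac32\big(\tfrac19+\varepsilon^2\big)+\varepsilon\le\tfrac12,$$
and so $U_K(|b^Tx|\le3)\ge1/(2\beta)$. By (2), $S+mm^T\preceq CI$.

By E2, the covariance of the retained observations is at most $d^6S$, which gives $S\succeq d^{-6}I$. By E2 and the bound on $S+mm^T$, all observations now have norm at most $Cd^3$. Their pairwise $\rho$-distances are therefore at most $d^7$.

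*Progress.* Let $X\sim U_K$. Lemma 1 applies with $\kappa=C\log d$. By Markov's inequality and $\ell\le B$, the set
$$G=\{x:N(\psi(x)-\mathbb E\psi(X))\le B^3\}$$
has $Q(G)\ge9/10$. By Lemma 2(b), $\mathrm{TRIM}(\rho)$ has diameter at most $4B^7$.

Suppose step 4 removes a fraction $f$ of the retained observations. Then
$$B^{16\ell}<v\le(4B^7)^{2\ell}+2f\,d^{14\ell},$$
so $f\ge2d^{-14\ell}$. Each trim thus removes at least $nd^{-14\ell}$ observations, while more than $n/2$ always remain. The loop ends after at most $d^{14\ell}/2$ trims, and $Q(\hat A)\ge1-\varepsilon$.

*Conditions C1 and C2.* Evaluation at a unit $\theta$ is a pseudo-expectation, and $q_\theta$ has mean zero on the retained observations. When the loop ends, Jensen's inequality bounds the average of $q_\theta^{2\ell}$ over them by $2B^{16\ell}$. Markov's inequality and E1 give
$$P(A\cap\{|q_\theta|>B^9\})\le2B^{-2\ell}+\varepsilon^2\le3\varepsilon^2 .$$
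Dividing by $\pi_j\ge\delta$ proves C2.

The same bound gives $Q(|q_\theta|\le B^9)\ge1/2$. By (2), $|\mathbb Eq_\theta(X)|\le CB^9$ for all unit $\theta$. Hence $\|S+mm^T-I\|_F\le CB^9$, which completes C1.

*Condition C3.* Write $X=m+S^{1/2}X_0$ with $X_0$ isotropic. Then
$$|X|^2-|X_0|^2=X_0^T(S-I)X_0+2m^TS^{1/2}X_0+|m|^2 .$$
By F2 and C1, this difference has variance at most $C\Delta^2\log d$. Theorem 2 now gives
$$\operatorname{sd}|X|^2\le\sigma:=C(\sqrt H+\Delta)\sqrt{\log d}.$$
By Chebyshev's inequality, $G=\{\big||x|^2-a\big|\le\sqrt{10\beta}\,\sigma\}$ has $Q(G)\ge9/10$. Lemma 2(b), applied to $\rho_0$, shows that $\big||x|^2-a\big|\le CB^4\sigma\le w$ on $\Omega$. ∎

### A.3 Proof of Proposition 2

Fix $\gamma=\gamma_j$. All probabilities below are under $\gamma$. After a rotation, which preserves C1–C3, the coordinates $x_i$ are independent with laws $\mathcal N(\mu_i,\lambda_i)$. We may assume $\gamma(A)>\delta$, since otherwise there is nothing to prove.

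*Step 1: the cluster is nearly standard outside a few coordinates.* Since $\gamma(A)>2\varepsilon$, some point of $A$ avoids the exceptional events in both C2 and (3). Hence, for every $\theta$,
$$|\mathbb Eq_\theta|\le\Delta|\theta|+B^3\operatorname{sd}(q_\theta).\tag{8}$$

Let $s_+$ be the number of indices with $\lambda_i>3/2$. Apply (8) to $\sum(x_i^2-1)/(\lambda_i+\mu_i^2)$, summed over these indices. This polynomial has $|\theta|\le\sqrt{s_+}$ and mean at least $s_+/3$. Its variance is at most $2s_+$, because $\operatorname{Var}x_i^2=2\lambda_i^2+4\lambda_i\mu_i^2$. So $s_+\le36\Delta^2$.

Now sum only over the indices with $\lambda_i\le3/2$. Applying (8) to linear functions gives $\sum\mu_i^2\le4\Delta^2$. Applying it to diagonal quadratics then gives
$$\Big(\sum(\lambda_i+\mu_i^2-1)^2\Big)^{1/2}\le\Delta+5B^3\Delta\le\Delta^2 .$$
By the triangle inequality, $\sum(\lambda_i-1)^2\le25\Delta^4$.

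Write $x=(y,z)$, where $y$ collects the $s\le C\Delta^4$ coordinates with $|\lambda_i-1|>1/2$. Then $z\sim\mathcal N(\mu',\Sigma')$ is independent of $y$, has dimension $d'=d-s$, and satisfies
$$|\mu'|\le2\Delta,\qquad\|\Sigma'-I\|_F\le5\Delta^2,\qquad\tfrac12I\preceq\Sigma'\preceq\tfrac32I.\tag{9}$$
Apply C2 to each coordinate of $y$. On $A$ we get $|y|^2\le s\Delta^2\le\Delta^7$, outside a set of mass $d\varepsilon$. By C3,
$$\gamma(A\cap\Omega)\le d\varepsilon+\mathbb P\big(a-w-\Delta^7\le|z|^2\le a+w\big).\tag{10}$$

*Step 2: $K$ has no room for large values of $|z|$.* Since $\log\det S\le\operatorname{tr}S-d$, the definition of $H$ gives
$$\operatorname{vol}K\le(2\pi)^{d/2}e^{a/2-H}.$$
Let $K_y=\{z:(y,z)\in K\}$. The function $y\mapsto\operatorname{vol}K_y/\operatorname{vol}K$ is a log-concave density with covariance at least $d^{-6}I$. By F4, $\operatorname{vol}K_y\le d^{4s}\operatorname{vol}K$ for every $y$.

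Write the density of $z$ as $g(z)=(2\pi)^{-d'/2}e^{-|z|^2/2+\Lambda(z)}$. By (9), the quadratic $\Lambda$ has standard deviation at most $C\Delta^2$ and mean
$$\tfrac12\big(\operatorname{tr}\Sigma'-d'-\log\det\Sigma'+|\mu'|^2\big)\le C\Delta^4 .$$
So $\mathbb P(\Lambda>\Delta^5)\le\varepsilon$ by (3).

Set $u_0=a-2H+\Delta^7$. Condition on $y$, and bound probability by volume times density:
$$\mathbb P\big(x\in K,\ |z|^2\ge u_0,\ \Lambda\le\Delta^5\big)\le d^{4s}(2\pi)^{s/2}e^{a/2-H-u_0/2+\Delta^5}\le e^{2\Delta^5-\Delta^7/2}\le\varepsilon .$$
Therefore
$$\mathbb P(|z|^2\ge u_0)\le\gamma(K^c)+2\varepsilon.\tag{11}$$

*Step 3: the shell is thin.* By A2 and (11), $\mathbb P(|z|^2<u_0)\ge1/d-2\varepsilon>\varepsilon$. By (9), $|z|^2$ has mean at least $d'-5\Delta^2\sqrt d$ and standard deviation at most $C\sqrt d$. So (3) gives $u_0\ge d-6\Delta^2\sqrt d$. By C1, $|a-d|\le2\Delta\sqrt d$. Since $2H=a+\Delta^7-u_0$, we conclude that
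$$H\le4\Delta^2\sqrt d,\qquad w\le\Delta^2d^{1/4}.$$

Put $u=a-w-\Delta^7$ and $h=4\Delta^2d^{1/4}$. By (1), the interval in (10) lies in $[u,u+h)$, which in turn lies in $[d/2,2d]$. Moreover,
$$u-u_0=2H-B^5\sqrt H-B^5\Delta-2\Delta^7\ge-3\Delta^7\ge-h.\tag{12}$$

*Step 4: a thin shell holds a small share of the tail.* Let $p=\mathbb P(|z|^2\in[u,u+h))$. For $0\le\tau\le1/(B^4\sqrt d)$, we have
$$\log\frac{(1+\tau)^{d'}g((1+\tau)z)}{g(z)}=d'\log(1+\tau)-\tau\,z^T\Sigma'^{-1}(z-\mu')-\frac{\tau^2}2z^T\Sigma'^{-1}z .$$
The quadratic $z^T\Sigma'^{-1}(z-\mu')$ has mean $d'$ and standard deviation at most $C\sqrt d$. By (3), it is at most $d'+CB^3\sqrt d$ outside an event of probability $\varepsilon$. When this bound holds and $|z|^2\le2d$, the displayed logarithm is at least $-C/B\ge-\log2$. A change of variables now gives
$$\mathbb P\big(|z|^2\in(1+\tau)^2[u,u+h)\big)\ge(p-\varepsilon)/2 .$$

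Use this with $(1+\tau_i)^2=(1+h/u)^i$ for $i=1,\dots,J$, where $J=\lfloor\sqrt d/(2B^4h)\rfloor$. These values are allowed, since $\tau_i\le2ih/d$. The resulting intervals are disjoint, and by (12) they lie in $[u_0,\infty)$. Hence (11) gives
$$J(p-\varepsilon)/2\le\gamma(K^c)+2\varepsilon .$$
Since $J\ge2d^{1/4}/\Delta^3\ge2d^{1/4-\eta}$, we get $p\le3\varepsilon+d^{-1/4+\eta}\gamma(K^c)$. Substitute this into (10) and use $(d+3)\varepsilon\le\delta$. ∎

### A.4 Proof of Theorem 3

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Fix $t$ with $100\log(nd)\le t^2\le\sqrt d\log d$. Put $R^2=d+12\sqrt d$ and $L=d/(t\varphi(t))$. Let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity $L\gamma$, and define the random convex body
$$K=\{x:\ |x|\le R,\ \ \langle g,x\rangle\le tR\ \text{ for all }g\in\Pi\}.$$

If $|x|^2=R^2e^{-v}$ with $v\ge0$, then $\mathbb P(x\in K)=e^{-\Gamma(v)}$, where
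$$\Gamma(v)=L\,\bar\Phi(te^{v/2})\le\frac d{t^2}\,e^{-t^2v/2}.\tag{13}$$
Let $\nu$ be the rotation-invariant probability measure with density $\mathbb P(x\in K)/\mathbb E\operatorname{vol}K$.

*Step 1: $\nu$ overlaps $\gamma$.* Under $\nu$, the variable $v$ has density proportional to $e^{-vd/2-\Gamma(v)}$ on $[0,\infty)$. With $\tau=te^{v/2}$,
$$\Gamma'(0)=-d/2,\qquad\Gamma''(v)=\tfrac14L\,\tau(\tau^2-1)\varphi(\tau)>0 .$$
So the log-density is concave, with derivative zero at $0$.

Let $v_0=1/(t\sqrt d)$. On $[0,v_0]$ we have $\tau^2-t^2=o(1)$, so $\Gamma''$ is within constant factors of $t^2d=v_0^{-2}$. By concavity, the density of $v$ under $\nu$ is at least $c/v_0$ on this interval. Under $\gamma$ it is at least $c\sqrt d$ there, because the $\chi^2_d$ density is at least $c/\sqrt d$ on $[d,R^2]$. Both measures are rotation invariant, so every measurable set $G$ satisfies
$$\nu(G^c)+\gamma(G)\ge c\sqrt d\,v_0=c/t.\tag{14}$$

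*Step 2: samples from $K$ look like samples from $\nu$.* Let $s\le2n+2$. For points $x_1,\dots,x_s$ of norm at most $R$, put $G_i=\{g:\langle g,x_i\rangle>tR\}$. Then
$$\mathbb P(x_1,\dots,x_s\in K)=\prod_i\mathbb P(x_i\in K)\,\prod_ie^{\xi_i},\qquad\xi_i=L\gamma\Big(G_i\cap\bigcup_{j<i}G_j\Big)\ge0.\tag{15}$$
We always have $\xi_i\le\Gamma(0)\le d/100$.

If $\langle x_i,x_j\rangle\le R^2/2$ for all $j<i$, then $|x_i+x_j|\le\sqrt3R$ for these $j$. In that case
$$\xi_i\le sL\,\bar\Phi(2t/\sqrt3)\le sd\,e^{-t^2/6}\le(nd)^{-10}.$$
For $x_i\sim\nu$ and any fixed earlier points, this condition fails with probability at most $se^{-d/8}$, by the standard bound on spherical caps. Since $n\le e^{\sqrt d}$, we get $\int e^{\xi_i}\,\mathrm d\nu(x_i)\le1+(nd)^{-9}$. Integrating (15) over $x_s,\dots,x_1$ in turn gives
$$\mathbb E\big(\operatorname{vol}K/\mathbb E\operatorname{vol}K\big)^s\le1+d^{-2}.$$

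Let $Z=(\operatorname{vol}K/\mathbb E\operatorname{vol}K)^{n+1}$. Then $\mathbb EZ\ge1$ and $\mathbb EZ^2\le1+d^{-2}$, so $\mathbb E|Z-1|\le1/d$. For any function $F$ of $n+1$ points with values in $[0,2]$, it follows that
$$\mathbb E\int F\,\mathrm dU_K^{\otimes(n+1)}\ \ge\ \mathbb E\Big[Z\int F\,\mathrm dU_K^{\otimes(n+1)}\Big]-\frac2d\ \ge\ \int F\,\mathrm d\nu^{\otimes(n+1)}-\frac2d.\tag{16}$$
The last inequality is (15) with $\xi_i\ge0$.

*Step 3: conclusion.* The labeled input of the procedure can be simulated from $n$ background points and randomness independent of $K$. Let $F(x_1,\dots,x_{n+1})$ be the mean of $\mathbf 1\{x_{n+1}\notin\hat A\}+\gamma(\hat A)$ when these background points are $x_1,\dots,x_n$. By (14) and (16),
$$\mathbb E\,\mathcal R(K)\ge c/t-2/d .$$
Taking $t^2=100\log(nd)$ proves (b).

For (a), take $t^2=\sqrt d\log d$ and let $G=\{|x|^2\le d+10\sqrt d\}$. Chebyshev's inequality gives $\gamma(G)\ge0.98$. On $G$ we have $v\ge1.9/\sqrt d$, so (13) gives $\mathbb P(x\notin K)\le d^{-0.45}$. By Markov's inequality applied to $\gamma(G\setminus K)$, the event $\gamma(K)<1/2$ has probability at most $4d^{-0.45}$. Since $\mathcal R\le2$, some $K$ with $\gamma(K)\ge1/2$ satisfies
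$$\mathcal R(K)\ge c/t-2/d-8d^{-0.45}\ge c/(2t).\qquad∎$$
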